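# A short convergence proof for cubic regularized subspace Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subspace cubic Newton (SSCN) minimizes a non-convex function by taking cubic Newton steps on random sets of coordinates. The main theorem of Zhao, Lucchi and Doikov states that, with an adaptive number of coordinates, SSCN reaches a second-order stationary point at the rate $\mathcal O(\varepsilon^{-3/2},\varepsilon^{-3})$. We prove this rate from one deterministic lemma and one application of Markov's inequality. The published statement needs a correction: its sampling rule contains a factor $\delta^{-2}$, where $\delta$ is the failure probability, and a two-dimensional example shows that the stated bound then fails. With this factor deleted and the free tolerance parameter divided by 8, we obtain the published inequality with all its constants. The same lemma also gives the authors' rate for a fixed number of coordinates.

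## 1 INTRODUCTION

We consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is bounded below and has a Lipschitz Hessian, but need not be convex. Newton's method with cubic regularization (Nesterov and Polyak, 2006) finds within $K$ iterations a point with gradient norm $\mathcal O(K^{-2/3})$ and negative curvature $\mathcal O(K^{-1/3})$. Its steps are expensive for large $n$, so SSCN (Hanzely et al., 2020) restricts each step to a random set of coordinates.

The main result of Zhao et al. (2025, Theorem 4.6) is that SSCN keeps both rates, with probability $1-\delta$, if the sample size is adapted to the length of the previous step. Their proof derives tail bounds for the sampled gradient and Hessian at a single iteration. It then carries these bounds through two telescoping arguments, one for the gradient and one for the curvature.

We show that no individual iteration needs to be accurate. The gradient norm and the *squared* negative curvature are bounded by squared step lengths plus an error whose mean is controlled directly by the sampling rule. It is therefore enough to add up these errors over the run. Our contributions are the following:

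- **A short proof:** the adaptive rate (Theorem 4.3) follows from Lemma 4.1 and Markov's inequality. Appendices A and C.1 contain the whole argument. It gives a single iterate that satisfies both stationarity conditions.
- **The published bound:** we show that the statement is false as printed (Proposition 4.4). We recover its exact conclusion under a corrected rule, and its rate under the printed rule (Corollary 4.5).
- **Fixed sampling:** the same lemma gives the interpolating rate of Zhao et al. (2025, Theorem 4.5) with an explicit constant (Theorem 4.2).

## 2 RELATED WORK

**Cubic regularization.** The cubic decrease of the objective and the bound on the new gradient originate with Nesterov and Polyak (2006). Their analysis uses a curvature inequality special to global minimizers of the model (see also Cartis et al., 2011, Theorem 3.1). Cartis et al. (2017) show that local optimality conditions suffice for second-order rates. Bounding the curvature at the current point by the step that leaves it appears in Cartis et al. (2012). We use both ideas, together with the folklore comparison of the model at $h$ and $-h$.

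**Inexact and stochastic models.** Tolerances based on the previous step were used by Kohler and Lucchi (2017). Wang et al. (2018) analyze them by summing over the run, assuming that the errors are bounded at every iteration. Cartis and Scheinberg (2018) allow inaccurate iterations and count the accurate ones. Chayti et al. (2023) work in expectation with third moments of the Hessian error, which the rule studied here does not control. Bounds on the expected gradient norm through squared steps and second moments appear in Liu et al. (2024) and Zhao et al. (2025, Appendix B).

**Subspace Newton.** Hanzely et al. (2020) analyze SSCN for convex functions. Cartis et al. (2025) obtain non-convex rates under subspace embedding assumptions. The closest work is Zhao et al. (2025), which contains the only earlier argument for the adaptive theorem that we know of. The sampling rule is theirs. So are inequalities (4) and (5) below, up to the way the error is measured, and the contraction used in Appendix B. We prove all of these inequalities here.

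*Table 1: Ingredients of the two arguments for adaptive sampling.*

| | Zhao et al. (2025) | This work |
|---|---|---|
| Optimality of the step | curvature inequality for global minimizers | textbook conditions and $m(h)\le m(-h)$ |
| Inclusion probabilities | coordinates and pairs | coordinates only |
| Tail bounds | two per iteration | one for the whole run |
| Gradient and curvature | two separate summations | one summation |

## 3 ALGORITHM

### 3.1 Notation and setting

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\Delta_0=f(x_0)-\inf f$.

**Assumption 3.1.** The function $f$ is bounded below and its Hessian is $L_2$-Lipschitz. The regularization parameter $M>0$ satisfies $M\ge L_2$.

This assumption is in force throughout. By Taylor's formula, for $g=\nabla f(x)$ and $H=\nabla^2f(x)$,
$$
f(x+h)-f(x)\le m(h):=\langle g,h\rangle+\tfrac12\langle Hh,h\rangle+\tfrac M6\|h\|^3,
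\qquad
\|\nabla f(x+h)-g-Hh\|\le\tfrac M2\|h\|^2. \tag{1}
$$
Stationarity is measured by
$$
\mu(x)=\max\{\|\nabla f(x)\|^{3/2},\ \lambda(x)^3\},\qquad \lambda(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}.
$$
We use Hölder's inequality in the following form: for any $K$ non-negative numbers $z_k$,
$$
\sum z_k^2\le K^{1/3}\Big(\sum z_k^3\Big)^{2/3}. \tag{2}
$$

### 3.2 Stochastic subspace cubic Newton

**Algorithm 1 (SSCN).** Given $x_0$, repeat for $k=0,1,\dots$:

1. Choose $\tau_k\in\{1,\dots,n\}$, possibly depending on the past.
2. Draw $S_k\subset\{1,\dots,n\}$ uniformly among the sets of size $\tau_k$.
3. Let $h_k$ minimize the model $m$ at $x_k$ over the vectors supported on $S_k$, and set $x_{k+1}=x_k+h_k$.

Write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $r_k=\|h_k\|$ and $p_k=\tau_k/n$. Let $P_k$ be the projection onto the coordinates in $S_k$. The omitted gradient entries and the omitted Hessian rows have norms
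$$
\gamma_k=\|(I-P_k)g_k\|,\qquad \rho_k=\|(I-P_k)H_k\|_F.
$$
Let $\mathbb E_k$ denote expectation given everything before $S_k$ is drawn. Each coordinate is omitted with probability $1-p_k$, so
$$
\mathbb E_k\gamma_k^2=(1-p_k)\|g_k\|^2,\qquad \mathbb E_k\rho_k^2=(1-p_k)\|H_k\|_F^2. \tag{3}
$$
This is the only property of the sampling that the convergence proofs use.

## 4 CONVERGENCE ANALYSIS

We state the results here and prove them in the appendix.

### 4.1 Progress of one step

**Lemma 4.1.** *For every choice of $S_k$,*
$$
f(x_k)-f(x_{k+1})\ge\tfrac M{12}r_k^3, \tag{4}
$$
$$
\|g_{k+1}\|\le Mr_k^2+\rho_kr_k+\gamma_k, \tag{5}
$$
$$
\lambda(x_k)^2\le M^2r_k^2+2\rho_k^2. \tag{6}
$$

Inequality (4) contains no sampling error. Summing it shows that on *every* run
$$
\sum_{k\ge0}r_k^3\le B:=\frac{12\Delta_0}{M}. \tag{7}
$$

### 4.2 Fixed sampling scheme

**Theorem 4.2.** *Suppose that $\nabla f$ is $L_1$-Lipschitz and $\tau_k\equiv\tau$. Let $p=\tau/n$, $\varepsilon>0$ and $M\ge\max\{L_2,\ (1-p)nL_1^2/(p\varepsilon)\}$. If $\mathbb E\|g_k\|\ge\varepsilon$ for $0\le k\le K$, then*
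$$
K\le\frac{768\sqrt M\,\Delta_0}{(p\varepsilon)^{3/2}}.
$$

Taking $M$ as small as allowed gives
$$
K\le768\left(\Big[\frac n\tau\Big]^{3/2}\frac{\sqrt{L_2}\,\Delta_0}{\varepsilon^{3/2}}+\sqrt{n(1-p)}\,\Big[\frac n\tau\Big]^2\frac{L_1\Delta_0}{\varepsilon^2}\right).
$$
Since $1-p\le1-p^2$, this implies Theorem 4.5 of Zhao et al. (2025).

### 4.3 Adaptive sampling scheme

Fix $K\ge1$, $\delta\in(0,1)$, a number $r_{-1}\ge0$ and positive numbers $c=(c_{-1},\dots,c_{K-1})$. Define
$$
t_k=c_{k-1}r_{k-1}^2,\qquad \bar c=\max_{0\le i<K}c_i,\qquad A=c_{-1}^{3/2}r_{-1}^3+\bar c^{\,3/2}B.
$$
The tolerance $t_k$ is the quantity $\epsilon_1=\epsilon_2$ of Zhao et al. (2025).

**Theorem 4.3.** *Suppose that for $k=0,\dots,K$ the sample size satisfies*
$$
(1-p_k)\|g_k\|^2\le t_k^2,\qquad (1-p_k)\|H_k\|_F^2\le t_k. \tag{8}
$$
*Then, with probability at least $1-\delta$,*
$$
\min_{1\le j\le K}\mu(x_j)\le\frac1K\left[\Big(M+\frac12\Big)^2B^{2/3}+\frac{4A^{2/3}}{\delta}\right]^{3/2}. \tag{9}
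$$

For a bounded sequence $c$, some iterate thus has both $\|\nabla f\|=\mathcal O(K^{-2/3})$ and $\lambda=\mathcal O(K^{-1/3})$. This is the complexity $\mathcal O(\varepsilon^{-3/2},\varepsilon^{-3})$.

The proof sums $\mu^{2/3}$ over the run. Summing $\mu$ would involve $\mathbb E_k\rho_k^3$, which (8) allows to be as large as $t_k^{3/2}/\sqrt{1-p_k}$ when $H_k$ has a single non-zero entry. With the power $2/3$, the moments in (3) suffice.

### 4.4 Comparison to the published statement

With denominators cleared, the sampling rule of Zhao et al. (2025) reads
$$
(1-p_k)\|g_k\|^2\le\theta\,t_k^2,\qquad (1-p_k^2)\|H_k\|_F^2\le\theta\,t_k\qquad(0\le k\le K). \tag{10}
$$
Their Theorem 4.6 asserts that $\min_{1\le j\le K}\mu(x_j)\le R(c)$ with probability at least $1-\delta$, where
$$
R(c)=\frac1K\left(\frac{6\Delta_0}M\max\{C_M^{-1},D_M^{-1}\}+4\delta^{-3/2}c_{-1}^{3/2}r_{-1}^3\right),
$$
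$$
C_M^{-1}=(2M+1)^{3/2}+\big(4\delta^{-3/4}+\sqrt2\,\delta^{-3/2}\big)\bar c^{\,3/2},\qquad
D_M^{-1}=\tfrac{27}2M^3+4\delta^{-3/2}\bar c^{\,3/2}.
$$
They also assume $\mathbb E\|H_0-P_0H_0P_0\|\le\sqrt{t_0}$, which we do not need.

Their main text prints the rule with $\theta=\delta^{-2}$, while their proof uses $\theta=1$ (see their Lemmas C.1 and C.2). The printed version cannot be proved.

**Proposition 4.4.** *For $\theta=\delta^{-2}$, the assertion above is false, even for $n=2$ and a smooth periodic $f$.*

The conclusion does hold once the free parameter $c$ is rescaled.

**Corollary 4.5.** *Let $\mu_K=\min_{1\le j\le K}\mu(x_j)$.*

1. *If (10) holds with $\theta=1$ and with $t_k/8$ in place of $t_k$, then $\mu_K\le R(c)$ with probability at least $1-\delta$.*
2. *If (10) holds with any $\theta\ge1$, including $\theta=1$ and $\theta=\delta^{-2}$, then $\mu_K\le R(8\theta c)$ with probability at least $1-\delta$.*
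3. *If (10) holds with $\theta=1$, then $\mu_K\le R(c)$ with probability at least $1-8\delta$.*

For comparison, the original argument uses two events of probability $1-\delta$ at each of $K$ iterations, so a union bound supports only the probability $1-2K\delta$. It also bounds the smallest gradient and the smallest negative curvature separately, and these may occur at different iterates. Neither issue arises here.

## 5 LIMITATIONS

For the rule $\theta=1$ used in the original proof, we obtain the published dependence on every parameter, but with a numerical factor 8 in either $c$ or the failure probability. We have not determined whether this factor can be removed.

As in the original scheme, checking the rule requires the norms of the full gradient and Hessian, and the rule may force $\tau_k$ to be close to $n$.

## 6 CONCLUSION

The second-order rate of SSCN rests on two facts. The cubed step lengths have a bounded sum on every run, and the sampling error in $\mu^{2/3}$ is bounded on average by squared step lengths. One application of Markov's inequality combines them. Because only (3) is used, the results also hold for any sampling that includes each coordinate with conditional probability at least $p_k$.

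# APPENDIX

## A PROOF OF THE AUXILIARY LEMMA

*Proof of Lemma 4.1.* We drop the index $k$. The function $\frac M6\|\cdot\|^3$ is $C^2$, and its Hessian at $h$ is at most $MrI$. The usual first- and second-order conditions for a minimum on the range of $P$ therefore give
$$
P(g+Hh)=-\tfrac M2rh,\qquad \langle Hu,u\rangle\ge-Mr\|u\|^2\quad\text{whenever }Pu=u. \tag{11}
$$

**Decrease.** Since $m(h)\le m(-h)$, we have $\langle g,h\rangle\le0$. By (1) and (11),
$$
f(x+h)-f(x)\le\tfrac12\langle g,h\rangle+\tfrac12\langle g+Hh,h\rangle+\tfrac M6r^3\le-\tfrac M4r^3+\tfrac M6r^3=-\tfrac M{12}r^3.
$$

**Gradient.** Again by (1) and (11),
$$
\|\nabla f(x+h)\|\le\tfrac M2r^2+\|P(g+Hh)\|+\|(I-P)(g+Hh)\|\le Mr^2+\gamma+\rho r.
$$

**Curvature.** Let $v$ be a unit vector and $w=\|Pv\|^2$. In $-\langle Hv,v\rangle=-\sum_{i,j}H_{ij}v_iv_j$, the pairs in $S\times S$ contribute at most $Mrw$, by (11). Every other pair lies in an omitted row or column. Over these other pairs, $\sum H_{ij}^2\le2\rho^2$ and $\sum v_i^2v_j^2=1-w^2$. Applying Cauchy–Schwarz twice,
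$$
-\langle Hv,v\rangle\le Mr\,w+\sqrt2\,\rho\sqrt{1-w^2}\le\sqrt{M^2r^2+2\rho^2}.\qquad\square
$$

## B CONVERGENCE OF THE FIXED SAMPLING SCHEME

*Proof of Theorem 4.2.* Let $G_k=\mathbb E\|g_k\|$ and $q=1-p$. In (5), use $\rho_kr_k\le Mr_k^2+\rho_k^2/(4M)$. By (3), Jensen's inequality, the bound $\|H_k\|_F^2\le nL_1^2$ and the choice of $M$,
$$
G_{k+1}\le\sqrt q\,G_k+\tfrac14p\varepsilon+2M\,\mathbb Er_k^2.
$$
Sum over $0\le k<K$, and use $1-\sqrt q\ge p/2$, $G_k\ge\varepsilon$, (2) and (7). This gives
$$
\tfrac14Kp\varepsilon\le\sqrt q\,G_0+2MK^{1/3}B^{2/3}.
$$
One of the two terms on the right is at least $Kp\varepsilon/8$. If it is the second, then $K\le64M^{3/2}B/(p\varepsilon)^{3/2}$, which is the claim.

Suppose it is the first. The gradient step $x_0-g_0/L_1$ decreases $f$ by at least $G_0^2/(2L_1)$, so $\varepsilon G_0\le G_0^2\le2L_1\Delta_0$. Since $\sqrt q\,L_1\le\sqrt{Mp\varepsilon}$, we get
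$$
K\le\frac{16\sqrt q\,L_1\Delta_0}{p\varepsilon^2}\le\frac{16\sqrt M\,\Delta_0}{(p\varepsilon)^{3/2}}.\qquad\square
$$

## C CONVERGENCE OF THE ADAPTIVE SCHEME

### C.1 Second-order convergence

*Proof of Theorem 4.3.* For $1\le j\le K$, apply (5) at step $j-1$ and (6) at step $j$. Since $\rho r\le\rho^2+r^2/4$,
$$
\mu(x_j)^{2/3}\le\|g_j\|+\lambda(x_j)^2\le\big(M+\tfrac14\big)r_{j-1}^2+M^2r_j^2+W_j,
\qquad W_j:=\gamma_{j-1}+\rho_{j-1}^2+2\rho_j^2. \tag{12}
$$
By (3), (8) and Jensen's inequality, $\mathbb E_k\gamma_k\le t_k$ and $\mathbb E_k\rho_k^2\le t_k$. By (7), $\sum_{k=0}^Kt_k^{3/2}\le A$ on every run. Hence (2) gives
$$
\mathbb E\sum_{j=1}^KW_j\le2\,\mathbb E\sum_{j=1}^Kt_{j-1}+2\,\mathbb E\sum_{j=1}^Kt_j\le4K^{1/3}A^{2/3}.
$$
By Markov's inequality, $\sum_jW_j\le4K^{1/3}A^{2/3}/\delta$ with probability at least $1-\delta$. On this event, sum (12) over $j$ and apply (2) and (7) to the step lengths:
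$$
K\min_{1\le j\le K}\mu(x_j)^{2/3}\le K^{1/3}\left[\Big(M^2+M+\frac14\Big)B^{2/3}+\frac{4A^{2/3}}\delta\right].
$$
This is (9). $\square$

### C.2 Recovering the published constants

*Proof of Corollary 4.5.* Since $1-p_k\le1-p_k^2$, the hypothesis of part 1 implies (8) for the sequence $c/8$. Convexity with weights $\frac34,\frac14$ gives $(a+b)^{3/2}\le\frac2{\sqrt3}a^{3/2}+2b^{3/2}$. So Theorem 4.3 yields, with probability at least $1-\delta$,
$$
K\mu_K\le\left[\Big(M+\frac12\Big)^2B^{2/3}+\frac{A^{2/3}}{2\delta}\right]^{3/2}
\le\frac{6\Delta_0}M\left[\frac{(2M+1)^3}{\sqrt{12}}+\sqrt2\,\delta^{-3/2}\bar c^{\,3/2}\right]+\frac{c_{-1}^{3/2}r_{-1}^3}{\sqrt2\,\delta^{3/2}}. \tag{13}
$$
We bound the last bracket in two cases.

- If $M\le\frac58$, then $(2M+1)^{3/2}\le\frac{27}8<\sqrt{12}$, so the bracket is at most $C_M^{-1}$.
- If $M\ge\frac58$, then $(2M+1)^3\le(\frac{18}5)^3M^3<\frac{27}2\sqrt{12}\,M^3$, so the bracket is at most $D_M^{-1}$.

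This proves part 1. Part 2 is part 1 for the sequence $8\theta c$, because $\theta t_k^2\le(\theta t_k)^2$. For part 3 we may assume $8\delta<1$. Theorem 4.3 with the sequence $c$ and failure probability $8\delta$ then gives (13) again. $\square$

## D COUNTEREXAMPLE TO THE PRINTED RULE

*Proof of Proposition 4.4.* Let $f(u,v)=(\cos v-2)\cos u$, which is bounded and has bounded derivatives of every order. On the axis $v=0$,
$$
\nabla f(u,0)=(\sin u,0),\qquad \nabla^2f(u,0)=\operatorname{diag}(\cos u,-\cos u).
$$
Take $M=\max\{L_2,2\}$, $x_0=(\pi/2,0)$, $r_{-1}=1$ and $c_i=M\delta$ for all $i$. Then $R(c)\le C/K$ with $C$ independent of $\delta$ and $K$. The extra assumption on $H_0$ holds because $H_0=0$. Let $\tau_0=2$. For $k\ge1$, let $\tau_k=1$ whenever (10) permits it, and $\tau_k=2$ otherwise.

**A path to a saddle.** Define $u_0=\pi/2$ and $u_{k+1}=u_k-s_k$, where $s_k>0$ solves
$$
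s_k\cos u_k+\tfrac M2s_k^2=\sin u_k.
$$
For $0<u\le\pi/2$ we have $\sin u-u\cos u=\int_0^uz\sin z\,dz<\frac M2u^2$. By induction, $0<u_{k+1}<u_k$.

The step from $(u_k,0)$ with $S_k=\{1\}$ is $(-s_k,0)$, since the model is strictly convex on that line. The full step from $x_0$ is $(-s_0,0)$, since $H_0=0$. Along this path, $\mu(u_j,0)\ge\cos^3u_1>0$ for all $j\ge1$.

**The rule permits this path.** Fix $K>C/\cos^3u_1$, and then fix $\delta<\min\{2^{-K},s_0^2,\dots,s_{K-1}^2\}$. On the path, for $1\le k\le K$, concavity of the sine on $[0,\pi/2]$ gives
$$
\|g_k\|=\sin u_k\le\sin u_{k-1}-s_{k-1}\cos u_{k-1}=\tfrac M2s_{k-1}^2\le t_k/\delta.
$$
Moreover, $\|H_k\|_F^2\le2\le Ms_{k-1}^2/\delta=t_k/\delta^2$. So (10) with $\theta=\delta^{-2}$ permits $\tau_k=1$.

The event $S_1=\dots=S_{K-1}=\{1\}$ therefore has probability $2^{1-K}>\delta$. On this event,
$$
\min_{1\le j\le K}\mu(x_j)\ge\cos^3u_1>C/K\ge R(c).\qquad\square
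$$
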